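# Streaming Annealed Natural Gradient for Logistic Regression at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods fit logistic regression in one pass, with $O(d)$ memory and $O(d)$ time per sample. However, their guarantees deteriorate polynomially with the size $B$ of the optimal parameter, that is, as the labels become less noisy. For Gaussian features, maximum likelihood pays no such price once $n\gtrsim Bd$. We prove that a single pass does not have to pay it either. We introduce SANG (Streaming Annealed Natural Gradient), which combines a rank-one preconditioner with a decreasing regularization. For every isotropic log-concave design, every well-specified logistic model and every sample size, SANG has excess risk $O((d+\log(1/\delta))/n)$ with probability $1-\delta$. The constant is absolute, $B$ need not be known, and the rate is minimax optimal. A one-pass refinement reproduces the leading error term of maximum likelihood as soon as $n\gg Bd$. We also derive rates for the separating direction, including for noiseless labels, and a nearly optimal sample complexity for arbitrary labels.

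## 1 Introduction

Logistic regression is a basic model for classification, and on large data sets it is usually fitted by stochastic approximation. Its difficulty is governed by the dimension $d$ and by the inverse temperature $B\asymp 1+\|\theta^*\|$, where $\theta^*$ is the optimal parameter. A large $B$ means that the labels are almost deterministic. This makes the decision boundary easier to locate, but it makes the risk very flat: for Gaussian features, the smallest eigenvalue of the Hessian at $\theta^*$ is of order $B^{-3}$. As a result, statistical and algorithmic guarantees drift apart as $B$ grows.

**Related works.** On the statistical side, the maximum likelihood estimator (MLE) is well understood. Following [7, 17, 25], Chardon, Lerasle and Mourtada [8] proved for Gaussian features that its excess risk is $O((d+t)/n)$ with probability $1-e^{-t}$ once $n\gtrsim B(d+t)$. For $n\ll Bd$, the MLE typically does not exist. For more general designs, including log-concave ones, their bounds lose polylogarithmic factors in $B$. Hsu and Mazumdar [15] determined, up to logarithms, the sample complexity of estimating the direction of $\theta^*$ with Gaussian features; see [22] for a multi-pass algorithm. For arbitrary bounded designs, improper estimators [11, 24] avoid the exponential constants of [14]. Their bounds still grow with $B$, and they are not linear-memory streaming methods.

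Single-pass guarantees are much weaker. Take features uniform on the ball of radius $R=\sqrt{d+2}$, so that they are bounded and isotropic. The fast rate of Bach [2] for averaged SGD is then at least of order $B^3d/n$. The bound of Bach and Moulines [3] removes the smallest eigenvalue but contains a factor $(RB)^4$. Streaming SVRG [12] and ROOT-SGD [18] approach the accuracy of empirical risk minimization, but only after a number of samples exceeding the condition number, here $B^3d$. Recent accelerated bounds [9] also depend on condition numbers. For halfspace learning, margin-based methods [4, 26, 27] locate the boundary efficiently, but they do not estimate the conditional probabilities.

These works leave the following question open, even for Gaussian features. *Can a single pass with $O(d)$ memory attain the rate of the MLE, down to the sample size at which the MLE starts to exist?*

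**Contributions.** We give a positive answer, and our guarantee continues to hold below that sample size.

- SANG has excess risk $O((d+t)/n)$ for all $n$ and all $\theta^*\in\mathbb R^d$ (Theorem 1). To our knowledge, for log-concave designs no such bound was known for any estimator, streaming or not.
- A refinement recovers the leading term of the MLE, with its exact constant, once $n\gg B(d+t)$ (Theorem 2).
- SANG estimates the direction in all the temperature regimes of [15], without logarithmic factors (Corollary 1).
- For arbitrary labels, $O(d/\varepsilon+t\log(e/\varepsilon)/\varepsilon^2)$ samples give excess risk $\varepsilon$, with no constraint on the comparator (Theorem 3). This is optimal up to the logarithm (Proposition 2).

The analysis rests on one property: on the whole space, the Hessian of the risk is equivalent to that of $\sqrt{1+\|\theta\|^2}$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$ and $\sigma(s)=1/(1+e^{-s})$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In lemmas and propositions, constants depend only on the parameter $\kappa$ of Assumption 1, unless stated otherwise. In theorems and corollaries they also depend on the step size $\eta$, which can be fixed as a function of $\kappa$. Throughout, $d\ge2$ and $t\ge1$.

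## 2 Stochastic Approximation for Logistic Regression

### 2.1 Background on logistic regression

We observe i.i.d. copies of $(x,y)\in\mathbb R^d\times\{-1,1\}$. The loss and the risk are
$$\ell(\theta)=\log\big(1+e^{-y\langle\theta,x\rangle}\big),\qquad L(\theta)=\mathbb E\,\ell(\theta).$$
Their derivatives are
$$\nabla\ell(\theta)=-\sigma(-y\langle\theta,x\rangle)\,yx,\qquad \nabla^2L(\theta)=\mathbb E\big[\sigma'(\langle\theta,x\rangle)\,xx^\top\big].$$
We assume that $L$ has a minimizer $\theta^*$, and we set
$$\mathcal E(\theta)=L(\theta)-L(\theta^*),\qquad H=\nabla^2L(\theta^*),\qquad B=\sqrt{1+\|\theta^*\|^2}.$$
The model is *well specified* if $\mathbb P(y=1\mid x)=\sigma(\langle\theta^*,x\rangle)$. In that case, $\mathcal E(\theta)$ is the Kullback–Leibler divergence between the laws of $(x,y)$ under $\theta^*$ and $\theta$.

### 2.2 The low-temperature regime

Write $\theta=u/\tau$ with $\|u\|=1$. Then $\tau\ell(\theta)$ is the entropic smoothing, at temperature $\tau$, of the perceptron loss $\max(0,-y\langle u,x\rangle)$. A small temperature creates two difficulties.

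1. The curvature is of order $\tau$ orthogonally to $u$ and of order $\tau^3$ along $u$. No scalar step size suits both.
2. Only a fraction $\tau$ of the samples lies near the boundary. A batch of $m$ samples therefore cannot support a temperature below $d/m$.

We address the first by preconditioning, and the second by lowering the temperature as the batches grow.

## 3 SANG: Streaming Annealed Natural Gradient

### 3.1 The setting

We use a condition on planar marginals, close to the one in [10].

**Assumption 1.** There is $\kappa\ge1$ such that the projection of $x$ on any two-dimensional subspace has a density $\varrho$ with
$$\kappa^{-1}\mathbf 1\{\|z\|\le1/\kappa\}\le \varrho(z)\le\kappa\, e^{-\|z\|/\kappa}.$$

Every isotropic log-concave law (mean zero, identity covariance) satisfies this with an absolute $\kappa$. Indeed, its planar marginals are isotropic and log-concave. Such densities are bounded below by an absolute constant on the disc of radius $1/9$ [19, Theorem 5.14]. They are bounded above by $Ce^{-c\|z\|}$ with absolute $C,c>0$ [16, Theorem 2]. The assumption also covers mixtures of such laws and their images under linear maps whose singular values are bounded above and below.

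### 3.2 SANG: a one-pass algorithm adaptive to the temperature

Define
$$h(\theta)=\sqrt{1+\|\theta\|^2},\qquad P_\theta=\nabla^2h(\theta)^{-1}=h(\theta)\,(I+\theta\theta^\top).$$

> **Algorithm 1: SANG**
>
> **Parameters:** step size $\eta$, confidence parameter $t$, budget $n$.
>
> Let $\varepsilon_k=(1-\eta^2)^k$, $t_k=t+K-k$ and $m_k=\lceil (d+t_k)/(\eta\varepsilon_k)\rceil$. Here $K\ge0$ is the largest integer for which $\sum_{k<K}m_k\le n$.
>
> Set $\theta_0=0$. For $k=0,\dots,K-1$:
> 1. Read $m_k$ new samples, keeping only the running mean $\hat g_k$ of $\nabla\ell(\theta_k)$.
> 2. Set $\theta_{k+1}=\theta_k-\eta P_{\theta_k}\big(\hat g_k+\varepsilon_k^3\theta_k\big)$.
>
> Return $\hat\theta=\theta_K$.

SANG stores $O(d)$ numbers, performs $O(nd)$ operations and updates its parameter $O(\log n)$ times. Step $k$ is a preconditioned stochastic gradient step on $\Phi_{\varepsilon_k}$, where
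$$\Phi_\varepsilon(\theta)=\mathcal E(\theta)+\tfrac12\varepsilon^3\|\theta\|^2 .$$
With this penalty, $\Phi_\varepsilon(\theta)\lesssim\varepsilon$ forces the temperature $1/\|\theta\|$ to be at least of order $\varepsilon$.

Several ingredients are known. Amari [1] obtained preconditioners of this rank-one form for a single neuron with Gaussian inputs. A decreasing regularization that keeps the iterates in a region of controlled curvature is used for Newton methods in [21, 23], and for stochastic semi-discrete transport in [13]. The backward allocation of the confidence levels $t_k$ follows [4].

### 3.3 Key properties of the risk for the design of SANG

We use the local norm and its dual,
$$|v|_\theta^2=v^\top(I+\theta\theta^\top)^{-1}v,\qquad |g|_{\theta,*}^2=\|g\|^2+\langle\theta,g\rangle^2 .$$
Thus $v^\top\nabla^2h(\theta)v=|v|_\theta^2/h(\theta)$ and $|P_\theta g|_\theta=h(\theta)|g|_{\theta,*}$. The Bregman divergence of $h$ is
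$$D(\theta,\theta')=h(\theta)-\frac{1+\langle\theta,\theta'\rangle}{h(\theta')}.$$

**Global comparison of curvatures.** The two scales of the logistic Hessian appear in [8, 25]. The next lemma identifies them with the Hessian of $h$. In the terminology of [5, 20], $L$ is smooth and strongly convex relative to $h$.

**Lemma 1** (Proof in Appendix A.7). *Under Assumption 1, there are constants $0<\mu\le1\le\Lambda$ such that*
$$\mu\nabla^2h(\theta)\preceq\nabla^2L(\theta)\preceq\Lambda\nabla^2h(\theta)\qquad\text{for all }\theta\in\mathbb R^d .$$
*In particular, $\mu D(\theta,\theta^*)\le\mathcal E(\theta)\le\Lambda D(\theta,\theta^*)$.*

**Lemma 2** (Proof in Appendix A.8). *Let $\theta,\Delta,\theta'\in\mathbb R^d$ and $r=|\Delta|_\theta$.*

1. *The ratios $h(\theta+\Delta)/h(\theta)$ and $|g|_{\theta+\Delta,*}/|g|_{\theta,*}$, for $g\neq0$, lie in $[1-r,1+r]$.*
2. *We have $D(\theta+\Delta,\theta)\ge \dfrac{r^2}{2h(\theta)(1+r)}$. If $r\le\frac12$, then also $D(\theta+\Delta,\theta)\le \dfrac{r^2}{h(\theta)}$.*
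3. *With $\lambda=h(\theta)/h(\theta')$, we have $\|\theta-\lambda\theta'\|^2+(1-\lambda)^2=2h(\theta)D(\theta,\theta')$.*

**Gradient noise along the path.** The noise is matched to the curvature whenever the excess risk is at most of the order of the current temperature. The point $\theta$ may still be arbitrarily far from $\theta^*$.

**Lemma 3** (Proof in Appendix A.9). *Suppose that Assumption 1 holds, that the model is well specified, and that $h(\theta)\mathcal E(\theta)\le a$. Let $\hat g$ be the mean of $\nabla\ell(\theta)$ over $m$ independent samples. With probability at least $1-e^{-t}$,*
$$|\hat g-\nabla L(\theta)|_{\theta,*}\le C(\kappa,a)\left(\sqrt{\frac{d+t}{m\,h(\theta)}}+\frac{d+t}{m}\right).$$

### 3.4 Convergence rate of SANG

**Convergence rate at every temperature.** Set $A=\Lambda+1$. The following deterministic statement shows that one step compensates for lowering $\varepsilon$ by a constant factor.

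**Proposition 1** (Proof in Appendix A.5). *Under Assumption 1, there are constants $c_0,\eta_1>0$ with the following property. Let $\varepsilon\in(0,1]$ and $\eta\in(0,\eta_1]$, and suppose that*
$$\Phi_\varepsilon(\theta)\le A\varepsilon,\qquad h(\theta)|\xi|_{\theta,*}^2\le c_0\varepsilon .$$
*Then $\theta^+=\theta-\eta P_\theta(\nabla\Phi_\varepsilon(\theta)+\xi)$ satisfies $\Phi_\varepsilon(\theta^+)\le A(1-\eta^2)\varepsilon$.*

From now on we fix $\eta\in(0,\eta_0]$, where $\eta_0\le\eta_1$ is a sufficiently small constant depending only on $\kappa$.

**Theorem 1** (Proof in Appendix A.1). *Suppose that Assumption 1 holds and that the model is well specified. For every $\theta^*\in\mathbb R^d$ and every $n\ge1$, with probability at least $1-e^{-t}$,*
$$L(\hat\theta)-L(\theta^*)\lesssim\frac{d+t}{n}.$$

Neither the algorithm nor the bound involves $B$. The theorem also covers $n\ll Bd$, where the sample is typically separable.

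**Sharp constant with variance reduction.** We now add a preconditioned stage of streaming SVRG [12]. Fix $\alpha\in(0,1/4]$ and let
$$J=\lceil\eta^{-2}\log(1/\alpha)\rceil,\qquad m=\lfloor\alpha n/J\rfloor,\qquad N=n-\lfloor\alpha n\rfloor-Jm\ge(1-2\alpha)n .$$
Run SANG on the first $\lfloor\alpha n\rfloor$ samples to obtain $\theta^\circ$. Let $\hat g$ be the mean of $\nabla\ell(\theta^\circ)$ over the next $N$ samples. Starting from $w_0=\theta^\circ$, set for $j<J$
$$w_{j+1}=w_j-\eta P_{\theta^\circ}\Big(\hat g+\widehat{\mathbb E}_j\big[\nabla\ell(w_j)-\nabla\ell(\theta^\circ)\big]\Big),\tag{1}$$
where $\widehat{\mathbb E}_j$ is the mean over $m$ new samples. The procedure still makes one pass with $O(d)$ memory.

**Theorem 2** (Proof in Appendix A.2). *Under the assumptions of Theorem 1, let $S$ be the mean of $\nabla\ell(\theta^*)$ over the $N$ samples that define $\hat g$. There is a constant $C$ such that, if $n\ge C\alpha^{-5}B(d+t)$, then with probability at least $1-4e^{-t}$,*
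$$\big\|w_J-\theta^*+H^{-1}S\big\|_H+\Big|\sqrt{2\mathcal E(w_J)}-\|S\|_{H^{-1}}\Big|\lesssim\alpha\sqrt{\frac{d+t}{n}}.$$

The vector $-H^{-1}S$ is the leading error term of the MLE on these $N$ samples, and $\mathbb E\|S\|_{H^{-1}}^2=d/N$. For any fixed tolerance $\alpha$, the required sample size is of the order at which the MLE starts to exist.

## 4 Classification and Misspecified Models with SANG

### 4.1 Direction estimation

Let $b=\|\theta^*\|>0$, $u^*=\theta^*/b$ and $\hat u=\hat\theta/\|\hat\theta\|$. If $\hat\theta=0$, take any unit vector for $\hat u$.

**Corollary 1** (Proof in Appendix A.4). *Let $\nu=(d+t)/n\le1$. On the event of Theorem 1,*
$$\|\hat u-u^*\|\lesssim\begin{cases}\sqrt\nu/b&\text{if } b\le1,\\ \sqrt{\nu/b}+\nu&\text{if }b\ge1.\end{cases}$$
*For $b\ge1$, the excess classification error of $\operatorname{sign}\langle\hat u,\cdot\rangle$ is $O(\nu)$. If instead the labels are noiseless, $y=\operatorname{sign}\langle u^*,x\rangle$, then $\|\hat u-u^*\|$ and the classification error are $O(\nu)$ with probability at least $1-e^{-t}$.*

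### 4.2 Arbitrary labels

Lemma 1 and Proposition 1 hold for any distribution of the labels. Misspecification only increases the order of the noise in the single direction $\theta$. Given a target $\varepsilon\in(0,1]$, let $K$ be the first integer with $A\varepsilon_K\le\varepsilon$. Run SANG with the batch sizes
$$m_k=\left\lceil\frac{d+t_k\,h(\theta_k)\log(e\,h(\theta_k))}{\eta\varepsilon_k}\right\rceil .\tag{2}$$

**Theorem 3** (Proof in Appendix A.3). *Suppose that Assumption 1 holds, and let $B_\varepsilon=\min(B,1/\varepsilon)$. With probability at least $1-e^{-t}$, this variant returns $\theta_K$ with $\mathcal E(\theta_K)\le\varepsilon$ after reading*
$$O\left(\frac{d+t\,B_\varepsilon\log(eB_\varepsilon)}{\varepsilon}\right)$$
*samples.*

### 4.3 Optimality

**Proposition 2** (Proof in Appendix A.6). *Fix a design satisfying Assumption 1, a level $t\ge2$, and $\varepsilon$ below a small constant. Consider any $\mathbb R^d$-valued estimator based on $n$ samples that achieves $\mathcal E\le\varepsilon$ with probability at least $1-e^{-t}$.*

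1. *If it does so for all well-specified models, then $n\gtrsim(d+t)/\varepsilon$.*
2. *If it does so for all label distributions for which $\theta^*$ exists, then also $n\gtrsim t/\varepsilon^2$.*

## 5 Conclusion

For isotropic log-concave designs, well-specified logistic regression can be solved at the optimal rate in one pass and linear memory, uniformly over the temperature. Our constants are not optimized, the confidence level is an input, and the design must be well conditioned. Natural next questions are whether the same uniformity holds for softmax regression, and for models with an unbounded intercept.

## A Proofs

**Additional notations.** When $\theta$ is clear from context, we write $\beta=h(\theta)$. Let $A_1=\sqrt{1+2A}$. For $\varepsilon\le1$, the definition of $\Phi_\varepsilon$ gives
$$\Phi_\varepsilon(\theta)\le A\varepsilon\quad\Longrightarrow\quad \beta\le A_1/\varepsilon\ \text{ and }\ \beta\,\mathcal E(\theta)\le AA_1.\tag{3}$$
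Lemma 1 and Lemma 2(3) give
$$\beta\,\mathcal E(\theta)\le a\quad\Longrightarrow\quad \frac\beta B\le1+\sqrt{2a/\mu}\ \text{ and }\ \Big\|\theta-\frac\beta B\theta^*\Big\|\le\sqrt{2a/\mu}.\tag{4}$$
The auxiliary Lemmas 4 and 5 are in Appendix A.10.

### A.1 Proof of Theorem 1: Convergence rate of SANG

We show by induction that $\Phi_{\varepsilon_k}(\theta_k)\le A\varepsilon_k$, outside the failure events described below. For $k=0$, Lemma 1 gives $\Phi_1(0)\le\Lambda D(0,\theta^*)\le\Lambda$.

Assume the claim at step $k$. Let $\beta=h(\theta_k)$ and $\xi_k=\hat g_k-\nabla L(\theta_k)$. By (3), Lemma 3 applies conditionally on the past, with $a=AA_1$. With conditional probability at least $1-e^{-t_k}$,
$$\beta|\xi_k|_{\theta_k,*}^2\le C\left(\frac{d+t_k}{m_k}+\beta\Big(\frac{d+t_k}{m_k}\Big)^2\right)\le C(\eta+A_1\eta^2)\,\varepsilon_k .$$
Here $C$ depends only on $\kappa$, so the right side is at most $c_0\varepsilon_k$ when $\eta_0$ is small. Proposition 1 then gives
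$$\Phi_{\varepsilon_{k+1}}(\theta_{k+1})\le\Phi_{\varepsilon_k}(\theta_{k+1})\le A\varepsilon_{k+1}.$$
The total failure probability is at most $\sum_{j\ge1}e^{-t-j}\le e^{-t}$. Outside it, $\mathcal E(\theta_K)\le A\varepsilon_K$.

For any $K'$, the schedule with $K'$ steps uses at most
$$\frac{2}{\eta\varepsilon_{K'}}\sum_{j=1}^{K'}(d+t+j)(1-\eta^2)^j\lesssim\frac{d+t}{\varepsilon_{K'}}\tag{5}$$
samples. The schedule with $K+1$ steps uses more than $n$ samples. Hence $\varepsilon_K\lesssim(d+t)/n$. ∎

### A.2 Proof of Theorem 2: Sharp constant

Set $\omega=B(d+t)/n$ and $\bar\omega=J^2\omega/\alpha$. We have $\omega\le\alpha^5/C$ and $J\lesssim\log(1/\alpha)$. So $\bar\omega$ is as small as we wish when $C$ is large, and
$$\bar\omega+\alpha^3\sqrt{\bar\omega}\lesssim\alpha\sqrt\omega,\qquad \frac{B(d+t+\log J)}{m}\le2\bar\omega .\tag{6}$$

**Starting point.** By Theorem 1, $\mathcal E(\theta^\circ)\lesssim\omega/(\alpha B)$ with probability at least $1-e^{-t}$. Lemma 1 and Lemma 2(2) then give $|\theta^\circ-\theta^*|_{\theta^*}\lesssim\sqrt{\bar\omega}$.

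Write $|\cdot|$ and $|\cdot|_*$ for the local norms at $\theta^\circ$, and let $\mathcal U=\{w:|w-\theta^\circ|\le1/2\}$. By Lemma 2(1), we have $\theta^*\in\mathcal U$. On $\mathcal U$, we also have $h\asymp B$, and all local norms are within a factor $2$ of $|\cdot|$.

Let $\bar w=\theta^*-H^{-1}S$. Lemma 1, and Lemma 3 at $\theta^*$, give with probability at least $1-e^{-t}$
$$|H^{-1}S|_{\theta^*}\le (B/\mu)\,|S|_{\theta^*,*}\lesssim\sqrt\omega .$$
Therefore $|\theta^\circ-\theta^*|+|\bar w-\theta^*|\le C_1\sqrt{\bar\omega}$ for a constant $C_1$.

**Two local estimates.** Let $w,w'\in\mathcal U$ and
$$X=\nabla\ell(w)-\nabla\ell(w')=\big(\sigma(\langle w,x\rangle)-\sigma(\langle w',x\rangle)\big)x .$$
The scalar factor has modulus at most $1$. Its square is at most $\langle w-w',x\rangle^2\int_0^1\sigma'(\langle w'+s(w-w'),x\rangle)\,ds$. By Lemma 4(3), for $|v|\le1$ and $q\ge2$,
$$\mathbb E|\langle v,X\rangle|^q\le q!\,C_2^q\,|w-w'|^2/B .$$
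Let $\zeta$ be the centered mean of $m'$ independent copies of $X$. By Lemma 5, with probability at least $1-e^{-t'}$,
$$B|\zeta|_*\lesssim|w-w'|\sqrt{\frac{B(d+t')}{m'}}+\frac{B(d+t')}{m'}.\tag{7}$$
Next, $|\sigma''|\le\sigma'$, so Taylor's formula and Lemma 4(3) give
$$B\,|\nabla L(w)-H(w-\theta^*)|_*\lesssim|w-\theta^*|^2\qquad\text{for }w\in\mathcal U.\tag{8}$$

**Contraction.** Let $z_j=w_j-\bar w$. The vector to which $P_{\theta^\circ}$ is applied in (1) equals
$$S+\nabla L(w_j)+\zeta+\zeta_j=Hz_j+\big[\nabla L(w_j)-H(w_j-\theta^*)\big]+\zeta+\zeta_j .$$
Here $\zeta$ is the centered mean of $\nabla\ell(\theta^\circ)-\nabla\ell(\theta^*)$ over the $N$ samples. The term $\zeta_j$ is the centered mean of $\nabla\ell(w_j)-\nabla\ell(\theta^\circ)$ over batch $j$. By (7), applied conditionally on $\theta^\circ$, we have $B|\zeta|_*\lesssim\bar\omega$ with probability at least $1-e^{-t}$.

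Suppose that $|z_j|\le C_1\sqrt{\bar\omega}$, which holds for $j=0$. Then $w_j$ is within $2C_1\sqrt{\bar\omega}\le1/2$ of both $\theta^\circ$ and $\theta^*$. Apply (7) conditionally on the past, with $t'=t+\log J$. Together with (6) and (8), this bounds the dual norm of each of the three error terms by $O(\bar\omega/B)$.

The operator $P_{\theta^\circ}H$ is self-adjoint for $|\cdot|$. By Lemmas 1 and 2(1), its spectrum lies in $[\mu/8,8\Lambda]$. For $\eta\le1/(8\Lambda)$ we obtain
$$|z_{j+1}|\le(1-\eta\mu/8)\,|z_j|+C_3\eta\bar\omega .$$
Since $\bar\omega$ is small, the induction hypothesis is preserved. The total failure probability is at most $4e^{-t}$. For $\eta\le\mu/24$ we have $(1-\eta\mu/8)^J\le\alpha^3$, so (6) gives $|z_J|\lesssim\alpha\sqrt\omega$. Since $\|\cdot\|_H\asymp|\cdot|/\sqrt B$,
$$\|z_J\|_H\lesssim\alpha\sqrt{(d+t)/n}.$$

**Excess risk.** Let $\Delta=w_J-\theta^*$. Integrating (8) along the segment gives $|2\mathcal E(w_J)-\|\Delta\|_H^2|\lesssim|\Delta|^3/B$. Hence
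$$\Big|\sqrt{2\mathcal E(w_J)}-\|\Delta\|_H\Big|\lesssim\frac{|\Delta|^2}{\sqrt B}\lesssim\frac{\bar\omega}{\sqrt B}\lesssim\alpha\sqrt{\frac{d+t}n}.$$
Finally, $\|\Delta\|_H$ differs from $\|S\|_{H^{-1}}$ by at most $\|z_J\|_H$. ∎

### A.3 Proof of Theorem 3: Arbitrary labels

We repeat the induction of Appendix A.1, with a replacement for Lemma 3. Until the last paragraph, constants depend only on $\kappa$. Let $\theta=\theta_k$ satisfy $\Phi_{\varepsilon_k}(\theta)\le A\varepsilon_k$, and let $\xi=\hat g_k-\nabla L(\theta)$. By (3) and (4), $\beta\lesssim\min(B,1/\varepsilon_k)$.

**Size of the risk.** Write $\ell(\theta)=\log(2\cosh(\langle\theta,x\rangle/2))-y\langle\theta,x\rangle/2$. The identity $\langle\nabla L(\theta^*),\theta^*\rangle=0$ gives $L(\theta^*)=\mathbb Ef(\langle\theta^*,x\rangle)$, where
$$f(s)=\log(2\cosh(s/2))-\tfrac s2\tanh(s/2)\in\big[0,(1+|s|)e^{-|s|}\big].$$
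By Lemma 4(1), $L(\theta^*)\lesssim1/B$. Therefore $L(\theta)\lesssim1/B+\varepsilon_k\lesssim1/\beta$.

**Euclidean part of the noise.** Let $\|v\|\le1$ and $W=\exp(|\langle v,x\rangle|/(12\kappa))\ge1$. We claim that
$$\sigma(-y\langle\theta,x\rangle)\,W\le e^{-|\langle\theta,x\rangle|}\,W+\ell(\theta)+\frac{2W^3}{1+\langle\theta,x\rangle^2}.$$
If $y\langle\theta,x\rangle\ge0$, the first term suffices. Otherwise $\ell(\theta)\ge|\langle\theta,x\rangle|$. The second term then suffices when $W\le|\langle\theta,x\rangle|$, and the third when $W>|\langle\theta,x\rangle|$.

By Lemma 4(1) and the bound on $L(\theta)$, the right side has expectation $O(1/\beta)$. Hence $\mathbb E|\langle v,\nabla\ell(\theta)\rangle|^q\le q!\,C^q/\beta$ for $q\ge2$. Lemma 5 and (2) give $\beta\|\xi\|^2\lesssim\eta\varepsilon_k$ with probability at least $1-e^{-t_k}/2$.

**Radial part of the noise.** Let $Z=|\langle\theta,\nabla\ell(\theta)\rangle|$, so that $Z\le|\langle\theta,x\rangle|$. Splitting on the sign of $y\langle\theta,x\rangle$ gives
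$$\mathbb EZ\le L(\theta)+\mathbb E\big[|\langle\theta,x\rangle|e^{-|\langle\theta,x\rangle|}\big]\lesssim1/\beta .$$
Put $T=16\kappa\beta\log(e\beta)$. For $q\ge2$,
$$\mathbb EZ^q\le T^{q-1}\,\mathbb EZ+q!\,(8\kappa\beta)^q\,e^{-T/(8\kappa\beta)}\,\mathbb Ee^{|\langle\theta,x\rangle|/(4\kappa\beta)}\lesssim q!\,T^{q-1}/\beta .$$
Lemma 5 in dimension one and (2) give, with probability at least $1-e^{-t_k}/2$,
$$\beta\langle\theta,\xi\rangle^2\lesssim\frac{Tt_k}{m_k}+\beta\Big(\frac{Tt_k}{m_k}\Big)^2\lesssim\eta\varepsilon_k .$$

**Conclusion.** The two parts give $\beta|\xi|_{\theta,*}^2\le c_0\varepsilon_k$ when $\eta_0$ is small. The induction therefore succeeds with probability at least $1-e^{-t}$. On that event, $\mathcal E(\theta_K)\le A\varepsilon_K\le\varepsilon$, and $h(\theta_k)\lesssim B_\varepsilon$ for all $k\le K$. Summing (2) as in (5) gives the sample count. ∎

### A.4 Proof of Corollary 1: Direction estimation

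Let $\varphi$ be the angle between $\hat u$ and $u^*$. Set $c=\max(\cos\varphi,0)$ and $s=\sqrt{1-c^2}$, so that $\|\hat u-u^*\|\le\varphi\le\pi s$. By Theorem 1 and Lemma 1, $D:=D(\hat\theta,\theta^*)\lesssim\nu$.

By Cauchy–Schwarz, $\sqrt{1+a^2}-az\ge\sqrt{1-z^2}$ for $z\in[0,1]$. Taking $a=\|\hat\theta\|$ and $z=bc/B$ yields
$$BD\ge\sqrt{1+b^2s^2}-1 .\tag{9}$$
Thus $bs\le\sqrt{2BD}+BD$, which gives both bounds on $\|\hat u-u^*\|$.

In a plane containing $\hat u$ and $u^*$, the two classifiers disagree on a double wedge of angle $\varphi$. On this wedge, $|2\sigma(\langle\theta^*,z\rangle)-1|\le\min(1,b\varphi\|z\|)$. By Assumption 1, the excess classification error is $O(\min(\varphi,b\varphi^2))$. For $b\ge1$, (9) gives $\min(s,bs^2)\lesssim D$, so this error is $O(\nu)$.

For noiseless labels, fix $u^*$ and $n$ and let $b\to\infty$. For $b\ge1/\nu$, we have $\|\hat u-u^*\|\le C\nu$ with probability at least $1-e^{-t}$. This event, as a set of samples, does not depend on $b$. The law of the sample converges in total variation to the noiseless law, so the bound passes to the limit. The wedge then has probability $O(\nu)$. ∎

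### A.5 Proof of Proposition 1: One step of annealing

Write $\Phi=\Phi_\varepsilon$, $g=\nabla\Phi(\theta)$ and $s=|g|_{\theta,*}$. By (3), $\beta\varepsilon\le A_1$. Set $c_0=\mu^2/(32A_1)$.

**The bias is small.** We claim that $\inf\Phi\le A\varepsilon/2$. Let $b=\|\theta^*\|$. If $b\le1/\varepsilon$, then $\Phi(\theta^*)\le\varepsilon/2$. Otherwise, let $a=1/\varepsilon$ and $w=a\theta^*/b$. Since $1-b/B\le B^{-2}$ and $a\le B$, we have $(1+ab)/B\ge a$. Hence
$$D(w,\theta^*)\le\sqrt{1+a^2}-a\le\varepsilon/2,$$
and Lemma 1 gives $\Phi(w)\le(\Lambda+1)\varepsilon/2$.

**A large gap forces a large gradient.** We claim that
$$\Phi(\theta)>\tfrac34A\varepsilon\quad\Longrightarrow\quad\beta s^2\ge2c_0\varepsilon.\tag{10}$$
If $\beta s>\mu/4$, then $\beta s^2\ge\mu^2/(16\beta)\ge2c_0\varepsilon$. Suppose now that $\beta s\le\mu/4$. For any $\Delta$, with $r=|\Delta|_\theta$, Lemmas 1 and 2(2) give
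$$\Phi(\theta+\Delta)-\Phi(\theta)\ge-sr+\frac{\mu r^2}{2\beta(1+r)} .$$
The right side is nonnegative for $r\ge1$ and at least $-\beta s^2/\mu$ for $r\le1$. Thus $\beta s^2\ge\mu(\Phi(\theta)-\inf\Phi)\ge\mu A\varepsilon/4\ge2c_0\varepsilon$.

**Descent.** For $r\le1/2$, use Lemmas 1 and 2(2) for $L$, and $\|\Delta\|\le\beta r$ for the penalty. With $\Lambda'=\Lambda+A_1^3/2$, this gives
$$\Phi(\theta+\Delta)\le\Phi(\theta)+\langle g,\Delta\rangle+\Lambda'r^2/\beta.\tag{11}$$
Choose $\Delta$ with $r=1/2$ and $\langle g,\Delta\rangle=-s/2$. Since $\Phi\ge0$, we obtain $\beta s\le2AA_1+\Lambda'/2$. Moreover $\beta|\xi|_{\theta,*}\le\sqrt{c_0A_1}$.

The actual step therefore has local length $\eta\beta|g+\xi|_{\theta,*}\le1/2$ when $\eta_1$ is small. Its first-order term is
$$\langle g,\theta^+-\theta\rangle=-\frac{\eta\beta}{2}\Big(s^2+|g+\xi|_{\theta,*}^2-|\xi|_{\theta,*}^2\Big).$$
For $\eta\le1/(2\Lambda')$, inequality (11) yields
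$$\Phi(\theta^+)\le\Phi(\theta)-\tfrac\eta2\beta s^2+\tfrac\eta2c_0\varepsilon .$$
If $\Phi(\theta)>\frac34A\varepsilon$, then (10) bounds this by $(A-\eta c_0/2)\varepsilon$. Otherwise it is at most $(\frac34A+\eta c_0/2)\varepsilon$. Both quantities are at most $A(1-\eta^2)\varepsilon$ when $\eta_1\le c_0/(2A)$. ∎

### A.6 Proof of Proposition 2: Lower bounds

We use the Bretagnolle–Huber inequality: the two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. If both are at most $e^{-t}$, then $\mathrm{KL}(P\|Q)\ge t-\log4\gtrsim t$.

**Part 1.** For $\|\theta^*\|\le1$ and small $\varepsilon$, Lemmas 1 and 2(2) show that $\mathcal E(\theta)\le\varepsilon$ implies $\|\theta-\theta^*\|\le C\sqrt\varepsilon$. The centered ball of radius $6C\sqrt\varepsilon$ contains $2^d$ points at mutual distance at least $3C\sqrt\varepsilon$. The estimator identifies the true one with probability at least $1-e^{-t}$. The divergences between the corresponding sample laws are $O(n\varepsilon)$. Fano's inequality gives $n\varepsilon\gtrsim d$, and any two of the points give $n\varepsilon\gtrsim t$.

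**Part 2.** As in [14], we use rare label errors. Fix a unit vector $u$. Let $L_p$ be the risk when $y=\operatorname{sign}\langle u,x\rangle$ is flipped independently with probability $p\in(0,1/2]$. Then
$$L_p(\theta)\gtrsim\max\big(1/h(\theta),\,p\|\theta\|\big),\qquad \min L_p\lesssim\sqrt p .$$
The first lower bound holds because $|\langle\theta,x\rangle|\le1$ with probability $\gtrsim1/h(\theta)$. The second holds because each label has conditional probability at least $p$. It also shows that a minimizer exists. The upper bound follows from $L_p(ru)\lesssim1/r+pr$, a consequence of Lemma 4(1).

Take $p_0=\varepsilon^2$ and $p_1=M\varepsilon^2$, with $M$ a large constant. An $\varepsilon$-optimal $\theta$ for $L_{p_0}$ has $\|\theta\|\gtrsim1/\varepsilon$. For such $\theta$,
$$L_{p_1}(\theta)-\min L_{p_1}\ge(cM-C\sqrt M)\,\varepsilon>\varepsilon .$$
So the estimator yields a test between $p_0$ and $p_1$. The divergence between the two sample laws is at most $2np_1$, which gives $n\gtrsim t/\varepsilon^2$. ∎

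### A.7 Proof of Lemma 1: Global comparison of curvatures

The upper bound is Lemma 4(3) with $q=0$. For the lower bound, work in a plane containing $\theta$ and $v$, with first axis along $\theta$. Then $|v|_\theta^2=v_1^2/\beta^2+v_2^2$.

On the rectangle $Q=\{|z_1|\le1/(2\kappa\beta),\ |z_2|\le1/(2\kappa)\}$, we have $\varrho\ge1/\kappa$ and $\sigma'(\|\theta\|z_1)\ge1/5$. Therefore
$$v^\top\nabla^2L(\theta)v\ge\frac1{5\kappa}\int_Q(v_1z_1+v_2z_2)^2\,dz=\frac{|v|_\theta^2}{60\kappa^5\beta}.$$
The comparison of Bregman divergences follows from Taylor's formula, and $\nabla L(\theta^*)=0$ gives the last claim. ∎

### A.8 Proof of Lemma 2: Geometry of $h$

The quantity $|g|_{\theta,*}$ is the Euclidean norm of $(g,\langle\theta,g\rangle)\in\mathbb R^{d+1}$. Replacing $\theta$ by $\theta+\Delta$ changes it by at most $|\langle\Delta,g\rangle|\le r|g|_{\theta,*}$. Since $h(\theta)=\max_{\|g\|=1}|g|_{\theta,*}$, this proves part 1.

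By duality, for $s\in[0,1]$,
$$(1+sr)^{-3}\,\nabla^2h(\theta)\preceq\nabla^2h(\theta+s\Delta)\preceq(1-sr)^{-3}\,\nabla^2h(\theta),$$
where the upper bound requires $r<1$. Part 2 follows from Taylor's formula and $\int_0^1(1-s)(1\pm sr)^{-3}ds=1/(2(1\pm r))$.

For part 3, the left side expands to $h(\theta)^2+\lambda^2h(\theta')^2-2\lambda(1+\langle\theta,\theta'\rangle)$, which equals $2h(\theta)D(\theta,\theta')$. ∎

### A.9 Proof of Lemma 3: Gradient noise

Let $\lambda=\beta/B$ and $\delta=\theta-\lambda\theta^*$. By (4), there is $\tau\in(0,1]$, depending only on $\kappa$ and $a$, such that $\tau\lambda\le1$ and $\tau\|\delta\|\le1/(8\kappa)$.

Let $s\in\{-1,1\}$ be the sign of $\langle\theta,x\rangle$. Separating the cases $y=s$ and $y=-s$ gives
$$\mathbb E\big[\sigma(-y\langle\theta,x\rangle)\mid x\big]\le e^{-|\langle\theta,x\rangle|}+\sigma(-s\langle\theta^*,x\rangle).$$
For every real $z$, we have $\sigma(-z)\le\min(1,e^{-z})\le e^{-\tau\lambda z}$. Also, $\lambda s\langle\theta^*,x\rangle\ge|\langle\theta,x\rangle|-|\langle\delta,x\rangle|$. Hence
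$$\mathbb E\big[\sigma(-y\langle\theta,x\rangle)\mid x\big]\le2\exp\big(-\tau|\langle\theta,x\rangle|+|\langle\tau\delta,x\rangle|\big).$$
Now use $\sigma^q\le\sigma$, the inequality $|z|^q\le q!\,(8\kappa/\tau)^q e^{\tau|z|/(8\kappa)}$, and Lemma 4(2). For $|v|_\theta\le1$ and $q\ge2$, they give
$$\mathbb E|\langle v,\nabla\ell(\theta)\rangle|^q\le q!\,C(\kappa,a)^q/\beta .$$
Lemma 5 concludes the proof. ∎

### A.10 Other technical results

**Lemma 4.** *Under Assumption 1, the following bounds hold for every $\theta$.*

1. *If $f:\mathbb R\to[0,\infty)$ is measurable and $\|w\|\le1/(4\kappa)$, then*
$$\mathbb E\big[f(\langle\theta,x\rangle)e^{|\langle w,x\rangle|}\big]\lesssim(\|f\|_\infty+\|f\|_{L^1})/\beta.$$
2. *If $\tau\in(0,1]$, $\|w\|\le1/(8\kappa)$ and $|v|_\theta\le\tau/(8\kappa)$, then*
$$\mathbb E\exp\big(-\tau|\langle\theta,x\rangle|+|\langle w,x\rangle|+|\langle v,x\rangle|\big)\lesssim1/(\tau\beta).$$
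3. *If $|v|_\theta\le1$, $|v'|_\theta\le1$ and $q\ge0$ is an integer, then*
$$\mathbb E\big[\sigma'(\langle\theta,x\rangle)\langle v',x\rangle^2|\langle v,x\rangle|^q\big]\le q!\,C^{q+1}/\beta.$$

*Proof.* For part 1, project on a plane containing $\theta$ and $w$, with first axis along $\theta$. Since $\frac34\|z\|\ge\frac12(|z_1|+|z_2|)$, the expectation is at most
$$\kappa\iint f(\|\theta\|z_1)\,e^{-(|z_1|+|z_2|)/(2\kappa)}\,dz\le4\kappa^2\min\big(4\kappa\|f\|_\infty,\ \|f\|_{L^1}/\|\theta\|\big).$$

For part 2, let $v_0=(I+\theta\theta^\top)^{-1}v$ and $s=\langle\theta,v_0\rangle$. Then $v=v_0+s\theta$ and $\|v_0\|^2+s^2=|v|_\theta^2$. Hence
$$|\langle v,x\rangle|\le|\langle v_0,x\rangle|+\tfrac\tau2|\langle\theta,x\rangle|,\qquad\|v_0\|\le1/(8\kappa).$$
Use $e^{|a|+|b|}\le e^{|a+b|}+e^{|a-b|}$, and apply part 1 to the vectors $w\pm v_0$ with $f(z)=e^{-\tau|z|/2}$.

For part 3, use $\sigma'(z)\le e^{-|z|}$ and
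$$a^2|b|^q\le2\,q!\,(16\kappa)^{q+2}\big(e^{|a|/(8\kappa)}+e^{|b|/(8\kappa)}\big),$$
then apply part 2 with $\tau=1$ and $w=0$. ∎

**Lemma 5.** *Let $|\cdot|$ be a norm on $\mathbb R^p$ with dual norm $|\cdot|_*$. Let $X_1,\dots,X_m$ be i.i.d. with $\mathbb E|\langle v,X_1\rangle|^q\le q!\,VM^{q-2}$ for all $|v|\le1$ and all integers $q\ge2$. There is an absolute constant $C$ such that, with probability at least $1-e^{-t}$,*
$$\Big|\frac1m\sum_{i=1}^mX_i-\mathbb EX_1\Big|_*\le C\left(\sqrt{\frac{V(p+t)}m}+\frac{M(p+t)}m\right).$$

*Proof.* Let $\xi$ be the centered mean. For fixed $v$ with $|v|\le1$, Bernstein's inequality [6, Theorem 2.10] gives $\langle v,\xi\rangle\le2\sqrt{Vs/m}+Ms/m$ with probability at least $1-e^{-s}$. The unit ball has a $\frac12$-net with at most $5^p$ points, and $|\xi|_*$ is at most twice the maximum of $\langle v,\xi\rangle$ over this net. Take $s=t+p\log5$ and apply a union bound. ∎
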